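# How singular can the weights be? Sharp risk bounds for nearest neighbor rules that interpolate

Claude

*Autonomous unpublished manuscript*

## Abstract

A weighted $k$-nearest neighbor rule fits noisy labels exactly when its weight function $\phi$ has a pole at zero. Belkin, Hsu and Mitra showed that such a rule can attain the minimax rate for Hölder regression. They assumed $\phi(t)=t^{-\delta}$ with $\delta<d/2$, and features uniform on a regular subset of $\mathbb R^d$.

We determine the worst-case risk of the same rule up to constant factors. The result covers every $k$ and $n$, every positive nonincreasing integrable weight function, and every moment condition on the feature density. The density may be unbounded and may vanish on an arbitrary set. This gives necessary and sufficient conditions for the minimax rate. Over densities bounded in $L^p$, the condition on a power weight is $\delta\le d(p-1)/(2p-1)$. Over densities of bounded entropy, the pole must be at most logarithmic. In contrast, no singular Nadaraya–Watson estimator with a global bandwidth attains the minimax rate over all bounded densities.

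## 1 Introduction

Predictors that fit noisy training data exactly often generalize well. Belkin, Hsu and Mitra [1] gave an early rigorous example, the *weighted and interpolated nearest neighbor* (wiNN) scheme. It averages the labels of the $k$ nearest neighbors, with weights that diverge as a neighbor approaches the query. By their Theorem 4.3, it attains the minimax rate $n^{-2\alpha/(2\alpha+d)}$ for $\alpha$-Hölder regression functions. The theorem assumes a uniform distribution on a regular support, and weights $t^{-\delta}$ with $\delta<d/2$.

The unweighted rule has variance at most $\sigma^2/k$ for every feature distribution. Singular weights behave differently. If a few training points are much closer to the query than its other neighbors, they take most of the weight and their noise does not average out. Uniformity makes this rare, but clustered data can make it common. This paper determines how much clustering a given singularity can tolerate, and the loss when that limit is exceeded.

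**Related work.** To our knowledge, all earlier optimal-rate results for singular weights assume a density bounded above and away from zero on its support. Their conditions on the weights are sufficient conditions only.

- *Nearest neighbors.* Xing, Song and Cheng [2] found the leading constants in the risk of wiNN for $\delta<d/3$ and smooth densities. They also obtained optimal classification rates under margin conditions.
- *Kernel smoothing.* Singular kernels go back to Shepard [3]. Belkin, Rakhlin and Tsybakov [4] proved minimax rates for the singular Nadaraya–Watson estimator. Chhor, Sigalla and Tsybakov [5] treated square-integrable kernels and local polynomials, with adaptation to any degree of smoothness. As they observe, any estimator interpolates once narrow spikes are added by hand. The question is therefore what a given natural rule achieves.
- *Non-integrable kernels.* The Hilbert kernel estimate ($\delta=d$, all points used) is consistent [6], with risk of order $1/\log n$ [7]. Barzilai, Kornowski and Shamir [8] showed that the corresponding classifiers with other exponents are inconsistent.
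- *Tools.* Conditioning on the $(k+1)$st neighbor and measuring balls by their mass follow [9] and [1]. Jiao, Gao and Han [10] used maximal inequalities to avoid density lower bounds in nearest neighbor entropy estimation. The sum of squares of normalized iid weights was studied in [11, 12] for a fixed law of the weights. Here that law varies with the query, the density and $n$.

**What we do.** We leave the estimator of [1] unchanged. Theorems 3.1 and 3.2 show that its worst-case mean squared error is of order
$$
(k/n)^{\min\{2\alpha/d,\,1\}}+\frac1k\,\sup_{u\ge1}\frac{G_k(u)}{\omega(u)} .
$$
The function $G_k$ is computed from the weights alone, and $\omega$ from the moment condition on the density alone. The upper bound recovers the rate of [1] as a special case. The two bounds together characterize the weights that attain the minimax rate (Corollary 3.3) and give the exact rate for every $\delta<d$ (Corollary 3.4). They hold on manifolds and self-similar sets as well, with $d$ the intrinsic dimension.

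Section 4 shows that the estimator of [4] cannot match these guarantees. Section 5 shows that wiNN converges almost surely at almost every point, contrary to an expectation stated in [1]. Proofs are collected in Appendix A.

## 2 Preliminaries

### 2.1 Statistical model and notation

Let $(\Omega,\operatorname{dist})$ be a compact metric space of diameter at most one, and let $B(x,r)$ denote a closed ball. The training examples $(X_1,Y_1),\dots,(X_n,Y_n)$ and the test example $(X,Y)$ are iid in $\Omega\times\mathbb R$. We write $\mu$ for the law of $X$ and $\eta(x)=\mathbb E[Y\mid X=x]$.

The letters $c$ and $C$ denote positive constants independent of $n$ and $k$. We write $a\asymp b$ for $cb\le a\le Cb$.

### 2.2 Regularity, smoothness and moment conditions

*Regular ambient space.* There are $d>0$, $\kappa\ge1$ and a Borel probability measure $\nu$ on $\Omega$ such that
$$
\kappa^{-1}r^d\le\nu(B(x,r))\le\kappa r^d\qquad(x\in\Omega,\ 0<r\le1).
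$$
After rescaling, examples include cubes, the regular supports of [1], compact smooth $d$-dimensional submanifolds of $\mathbb R^D$, and the middle-thirds Cantor set. The condition concerns $\nu$ only. We assume that $\mu$ has a density $f$ with respect to $\nu$, and make no assumption on the shape of its support.

*Smoothness and noise.* For fixed $A,\sigma>0$ and $0<\alpha\le1$,
$$
|\eta(x)-\eta(x')|\le A\operatorname{dist}(x,x')^\alpha,\qquad \operatorname{var}(Y\mid X=x)\le\sigma^2 .
$$

*Moment condition.* For a nondecreasing $\Psi:[0,\infty)\to[1,\infty]$ and a finite $M>\Psi(2)$,
$$
\mathbb E\,\Psi(f(X))\le M .
$$

Let $\mathcal P$ be the class of distributions satisfying these conditions. The moment condition enters our bounds through
$$
\omega(u):=\inf_{F>0}\max\{\Psi(F),\,u/F\},\qquad u\ge1 .
$$
Three examples will recur.

| Class of densities | $\Psi(F)$ | Order of $\omega(u)$ |
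|---|---|---|
| bounded by $F_0\ge2$ ($p=\infty$) | $1$ if $F\le F_0$, otherwise $\infty$ | $u$ |
| bounded in $L^p(\nu)$, $1<p<\infty$ | $\max\{1,F\}^{p-1}$ | $u^{1-1/p}$ |
| bounded entropy | $1+\log\max\{1,F\}$ | $\log(eu)$ |

We call $n^{-2\alpha/(2\alpha+d)}$ the *optimal rate*. On a cube, no estimator improves on it, even when $f\equiv1$ [13].

## 3 Interpolating nearest neighbor schemes

### 3.1 Definition and basic properties

Order the training points by their distances $r_1\le\dots\le r_n$ from $x$, breaking ties by index. Let $Y_{(i)}$ be the label of the $i$th point. For $1\le k<n$, the wiNN estimate [1] is
$$
\hat\eta_k(x)=\sum_{i=1}^kW_iY_{(i)},\qquad W_i=\frac{\phi(r_i/r_{k+1})}{\sum_{j=1}^k\phi(r_j/r_{k+1})}.
$$
Here $\phi:(0,1]\to(0,\infty)$ is nonincreasing, and we normalize it so that $\phi(1)=1$. We call $\phi$ *singular* if $\phi(0+)=\infty$. In that case $\hat\eta_k(x)\to Y_i$ as $x\to X_i$, and we set $\hat\eta_k(X_i)=Y_i$.

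Put $\psi(s):=\phi(s^{1/d})$. Unless stated otherwise, we assume that $\phi$ is *integrable*, meaning
$$
I:=\int_0^1\psi(s)\,ds<\infty .
$$
For $\phi(t)=t^{-\delta}$, this says that $\delta<d$.

For $1\le k\le\infty$, let $\psi_k:=\min\{\psi,k\}$. For $u\ge1$, define $s_k(u)\in(0,1/u]$ and $G_k(u)$ by
$$
u\int_0^{s_k(u)}\psi_k=1,\qquad G_k(u):=u\int_0^{s_k(u)}\psi_k^2 .
$$
The first equation has a unique solution because $\psi_k\ge1$. Since $\psi_k$ is nonincreasing,
$$
1\le\psi_k(s_k(u))\le G_k(u)\le k. \tag{1}
$$
Finally, set
$$
\Gamma(k):=\sup_{u\ge1}\frac{G_k(u)}{\omega(u)} .
$$

To interpret these quantities, suppose the query lies in a cluster that is $u$ times denser than its whole $k$-neighborhood. The worst such cluster carries about as much weight as all the other neighbors together, and it inflates the variance by a factor of order $G_k(u)$. The moment condition allows a fraction of order $1/\omega(u)$ of the queries to be in this position.

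### 3.2 Mean squared error

Write
$$
\mathcal R(n,k):=\sup_{\mathcal P}\ \mathbb E\big[(\hat\eta_k(X)-\eta(X))^2\big],\qquad q:=\min\{2\alpha/d,1\}.
$$

**Theorem 3.1.** *For all $1\le k<n$,*
$$
\mathcal R(n,k)\le A^2\Big(\frac{2\kappa3^dk}{n}\Big)^{q}+8\kappa^25^dM\sigma^2\,\frac{\Gamma(k)}k .
$$

**Theorem 3.2.** *There is $c>0$, depending only on $d,\kappa,\alpha,A,\sigma,M-\Psi(2)$ and $I$, such that for all $1\le k<n$,*
$$
\mathcal R(n,k)\ge c\left(\Big(\frac kn\Big)^q+\frac{\Gamma(k)}k\right).
$$

For the rest of this section we assume $2\alpha\le d$, which is automatic when $d\ge2$.

**Corollary 3.3.** *We have $\min_k\mathcal R(n,k)=O(n^{-2\alpha/(2\alpha+d)})$ if and only if $\Gamma(\infty)<\infty$. In that case $k\asymp n^{2\alpha/(2\alpha+d)}$ attains this rate. For the three examples, the criterion is as follows.*

| Class of densities | The optimal rate is attained if and only if |
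|---|---|
| bounded | $\int_0^1\phi(t)^2\,t^{d-1}\,dt<\infty$ |
| bounded in $L^p$, $1<p<\infty$ | $\phi(t)=O\big(t^{-d(p-1)/(2p-1)}\big)$ |
| bounded entropy | $\phi(t)=O(\log(e/t))$ |

*If $\Psi$ is unbounded, some singular $\phi$ attains the optimal rate. If $\Psi$ is bounded, then $\inf_{n,k}\mathcal R(n,k)>0$ for every singular $\phi$.*

Thus the range $\delta<d/2$ of [1] is exactly right for bounded densities, and it needs neither a lower bound on the density nor a regular support. For square-integrable densities the range shrinks to $\delta\le d/3$. The next result gives the rates outside these ranges.

**Corollary 3.4.** *Let $\phi(t)=t^{-\delta}$ with $0<\delta<d$, and consider the $L^p$ class with $1<p\le\infty$. Put*
$$
\zeta:=\min\Big\{1,\ \Big(\frac d\delta-1\Big)\Big(1-\frac1p\Big)\Big\}.
$$
*Unless $(p,\delta)=(\infty,d/2)$,*
$$
\mathcal R(n,k)\asymp(k/n)^{2\alpha/d}+k^{-\zeta},\qquad \min_k\mathcal R(n,k)\asymp n^{-2\alpha\zeta/(2\alpha+d\zeta)} .
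$$
*In the exceptional case, $k^{-\zeta}$ is replaced by $\log(ek)/k$, and the best rate is $((\log n)/n)^{2\alpha/(2\alpha+d)}$. For the non-integrable weights $\delta\ge d$, we have $\mathcal R(n,k)\ge c/\log(ek)$.*

The weight $\phi(t)=\log(e/t)$ meets all three criteria in every dimension. Combined with a data-driven $k$, it gives an interpolating rule that uses no parameter of the problem.

**Corollary 3.5.** *Let $\Omega\subset\mathbb R^D$, let $|Y|\le L$, and let $\phi$ be singular with $\Gamma(\infty)<\infty$. There is a choice $\hat k(x)$, computed from the data, $x$ and $\phi$ alone, such that $x\mapsto\hat\eta_{\hat k(x)}(x)$ interpolates and attains the optimal rate uniformly over these distributions in $\mathcal P$.*

### 3.3 Classification risk

For $Y\in\{0,1\}$, the excess zero-one risk of the plug-in classifier $\mathbf 1\{\hat\eta>1/2\}$ is at most $2\,\mathbb E|\hat\eta(X)-\eta(X)|$ [14, Theorem 1.1]. The Cauchy–Schwarz inequality gives the following consequence.

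**Corollary 3.6.** *If $\Gamma(\infty)<\infty$ and $k\asymp n^{2\alpha/(2\alpha+d)}$, the wiNN classifier has expected excess risk $O(n^{-\alpha/(2\alpha+d)})$, uniformly over the distributions in $\mathcal P$ with binary labels.*

## 4 Interpolating schemes with a global bandwidth

Let $K:(0,\infty)\to[0,\infty)$ be nonincreasing and zero on $(1,\infty)$. Assume $K(0+)=\infty$ and $\int_0^1K(t)t^{d-1}dt<\infty$. The Nadaraya–Watson estimate is
$$
\tilde\eta_h(x)=\frac{\sum_{i=1}^nK(\operatorname{dist}(x,X_i)/h)\,Y_i}{\sum_{i=1}^nK(\operatorname{dist}(x,X_i)/h)},\qquad 0/0:=0 .
$$
This includes the estimator of [4], and the degree-zero estimator of [5] with the singular kernels proposed there.

**Theorem 4.1.** *Let $\mathcal P$ be the class with densities bounded by $2$. For every such $K$ and every deterministic sequence $h_n\to0$,*
$$
n^{2\alpha/(2\alpha+d)}\ \sup_{\mathcal P}\ \mathbb E\big[(\tilde\eta_{h_n}(X)-\eta(X))^2\big]\longrightarrow\infty .
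$$

The lower bound on the density in [4, 5] therefore cannot be dropped, however weak the singularity. The singularity is the cause, since the box kernel needs no such bound [14, Theorem 5.2]. The wiNN scheme avoids the problem because its neighborhoods widen where the data are sparse.

## 5 Pointwise convergence

The Hilbert kernel estimate fails to converge almost surely at fixed points [6]. Section 5 of [1] anticipates the same failure for the schemes introduced there. For wiNN with polynomially growing $k$, it does not occur.

**Proposition 5.1.** *Let $f$ be any density, let $Y$ be bounded, and let $\eta$ be continuous. Take $\phi(t)=t^{-\delta}$ with $0<\delta<d$. Suppose that $k_n/n\to0$ and $k_n\ge n^\varepsilon$ for some $\varepsilon>0$. Then, for $\mu$-almost every $x$, $\hat\eta_{k_n}(x)\to\eta(x)$ almost surely.*

## 6 Discussion and connections

For wiNN, the cost of interpolation is the factor $\Gamma(k)$ in the variance. Whether this factor stays bounded depends jointly on the pole of the weights and on the tail of the density. Every unbounded moment condition leaves room for some pole, and no pole works uniformly over all densities.

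For power weights with $\delta<d/2$, the requirement is $p\ge1+\delta/(d-2\delta)$. With $\delta$ fixed, this threshold tends to $1$ as $d$ grows. The benefit of high dimension noted in [1] thus extends to the assumptions on the data.

Our results have three limitations. They concern $\alpha\le1$, so the local polynomial results of [5] for higher smoothness are not subsumed. They require $\phi(1)>0$, which admits $\log(e/t)$ but excludes $-\log t$. Finally, the constants in Theorems 3.1 and 3.2 do not match.

## A Proofs

### A.1 Distances and weights

For $0<v<1$, let $Q_x(v):=\inf\{t:\mu(B(x,t))\ge v\}$. Since $\mu$ has no atoms, $0<Q_x(v)\le1$. Also, $Q_x(v)\le t$ if and only if $v\le\mu(B(x,t))$.

The distances from $x$ to the training points are distributed as $Q_x$ applied to $n$ iid uniform variables. Let $P$ be the $(k+1)$st smallest of these variables. Its law does not depend on $x$, and $\mathbb EP=(k+1)/(n+1)\le2k/n$. Given $P$, the $k$ smaller variables, in random order, are $PU_1,\dots,PU_k$ with $U_i$ iid uniform on $(0,1)$.

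For any function of the distances, we may therefore condition on $X=x$ and $P$ and take
$$
r:=r_{k+1}=Q_x(P),\qquad S_i:=\Big(\frac{Q_x(PU_i)}r\Big)^d,\qquad W_i=\frac{\psi(S_i)}{\sum_j\psi(S_j)} .
$$
With this relabeling, $r_i=rS_i^{1/d}$. The representation remains valid when distances are tied. The $S_i$ are conditionally iid, with
$$
\mathbb P(S_i\le v\mid x,P)=\min\Big\{1,\frac{\mu(B(x,v^{1/d}r))}P\Big\},\qquad0<v\le1. \tag{2}
$$
Apply Markov's inequality to $P$, and to the number of uniform variables below $k/(4n)$. This gives
$$
\mathbb P(\mathcal E)\ge\frac12,\qquad\text{where }\ \mathcal E:=\Big\{\frac k{4n}\le P\le\frac{8k}n\Big\}. \tag{3}
$$

We will also use *monotone comparison*. Suppose $S$ takes values in $(0,1]$ and $\mathbb P(S\le v)\le\int_0^vm$ for all $v$. Then $\mathbb Eg(S)\le\int_0^1gm$ for every nonincreasing $g\ge0$, by integration over the level sets of $g$. The same holds with both inequalities reversed.

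### A.2 Proof of Theorem 3.1

The first lemma is a population form of the packing argument for nearest neighbor distances (compare [15, Chapter 2]).

**Lemma A.1.** *For $0<v<1$, $\ \mathbb E\,Q_X(v)^d\le\kappa3^dv$.*

*Proof.* For $y\in\Omega$, let $T_y:=\{x:\operatorname{dist}(x,y)\le Q_x(v)/3\}$. If $x\in T_y$, the ball $B(y,\operatorname{dist}(x,y))$ lies in $B(x,2Q_x(v)/3)$, so its $\mu$-mass is less than $v$. These balls are concentric and cover $T_y$. Hence $\mu(T_y)\le v$. By Fubini's theorem,
$$
\frac{\mathbb E\,Q_X(v)^d}{\kappa3^d}\le\int\nu\big(B(x,Q_x(v)/3)\big)\,\mu(dx)=\int\mu(T_y)\,\nu(dy)\le v.\qquad\square
$$

The second lemma is a form of the Hardy–Littlewood inequality. Put $f^*(x):=\sup_{0<t\le1}\mu(B(x,t))/t^d$.

**Lemma A.2.** *The function $f^*$ is finite $\mu$-almost everywhere, and*
$$
\mathbb E\,\Psi\big(f^*(X)/(2\kappa)\big)\le(1+5^d)\,\mathbb E\,\Psi(f(X)).
$$

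*Proof.* Fix $\lambda>0$. If $f^*(x)>2\kappa\lambda$, then some ball $B(x,t)$ satisfies $\mu(B(x,t)\cap\{f>\lambda\})>\kappa\lambda t^d$. By the covering lemma [16, Theorem 1.2], there is a disjoint subfamily of these balls, with radii $t_j$, whose fivefold enlargements cover $\{f^*>2\kappa\lambda\}$. So
$$
\nu(f^*>2\kappa\lambda)\le\sum_j\kappa(5t_j)^d\le5^d\mu(f>\lambda)/\lambda .
$$
Splitting according to whether $f>\lambda$ gives
$$
\mu(f^*>2\kappa\lambda)\le\mu(f>\lambda)+\lambda\,\nu(f^*>2\kappa\lambda)\le(1+5^d)\,\mu(f>\lambda).
$$
Letting $\lambda\to\infty$ proves the first claim. Taking left limits in $\lambda$ gives the same comparison for the events with non-strict inequalities. Each set $\{\Psi>y\}$ is a half-line or empty, so integration over $y$ proves the second claim. $\square$

*Proof of Theorem 3.1.* Given the features, the label errors are independent and centered. Therefore
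$$
\mathbb E(\hat\eta_k(X)-\eta(X))^2\le A^2\,\mathbb E\,r^{2\alpha}+\sigma^2\,\mathbb E\sum_iW_i^2 .
$$
Since $r\le1$, Jensen's inequality and Lemma A.1 give $\mathbb E\,r^{2\alpha}\le(\mathbb E\,r^d)^q\le(2\kappa3^dk/n)^q$.

For the variance, condition on $X=x$ and $P$, and put $u:=f^*(x)r^d/P$. For every $v$ we have $f^*(x)Q_x(v)^d\ge v$. Hence $u\ge1$ and $S_i\ge U_i/u$. Since $\sum_j\psi(S_j)\ge k$ and $W_i\le1$,
$$
W_i\le\psi_k(U_i/u)/k .
$$
Let $s=s_k(u)$, and split the indices into two groups.

* If $U_i>us$, then $W_i\le\psi_k(s)/k\le G_k(u)/k$ by (1). The weights sum to one, so these indices contribute at most $G_k(u)/k$ to $\sum_iW_i^2$.
* The expected contribution of the remaining indices is at most $k\cdot k^{-2}\int_0^{us}\psi_k(v/u)^2\,dv=G_k(u)/k$.

It follows that
$$
\mathbb E\Big[\sum_iW_i^2\,\Big|\,x,P\Big]\le\frac{2G_k(u)}k\le\frac{2\Gamma(k)}k\,\omega(u).
$$
Take $F=f^*(x)/(2\kappa)$ in the definition of $\omega$. The two lemmas yield
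$$
\mathbb E\,\omega(u)\le\mathbb E\,\Psi\Big(\frac{f^*(X)}{2\kappa}\Big)+2\kappa\,\mathbb E\frac{Q_X(P)^d}P\le(1+5^d)M+2\kappa^23^d\le4\kappa^25^dM.\qquad\square
$$

### A.3 Proof of Theorem 3.2

**Lemma A.3.** *Let $(w_i,z_i)$, $1\le i\le k$, be iid with $w_i>0$ and $z_i\ge0$, and let $W_i=w_i/\sum_jw_j$.*

*(a) If $\mathbb E\min\{w_1,k\}\le\Lambda$ with $\Lambda\ge1$, then $\mathbb E\sum_iW_i^2\ge c(\Lambda)\,\mathbb E[\min\{w_1,k\}^2]/k$.*

*(b) If $\mathbb Ew_1<\infty$, then $\mathbb E\sum_iW_iz_i\ge(\mathbb E\sqrt{w_1z_1})^2/\mathbb Ew_1$.*

*Proof.* (a) If $k<2\Lambda$, use $\sum_iW_i^2\ge1/k$ and $\mathbb E[\min\{w_1,k\}^2]/k\le\Lambda$.

Otherwise $\mathbb P(w_j>k)\le\Lambda/k\le1/2$. With probability at least $(1-\Lambda/k)^k\ge4^{-\Lambda}$, all of $w_2,\dots,w_k$ are at most $k$. Given this, each has mean at most $2\Lambda$. So the event $\sum_{j\ge2}w_j\le4\Lambda k$ has probability at least $4^{-\Lambda}/2$. It is independent of $w_1$, and on it
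$$
W_1\ge\frac{\min\{w_1,k\}}{(1+4\Lambda)k}.
$$
Now use $\mathbb E\sum_iW_i^2=k\,\mathbb EW_1^2$.

(b) Two applications of the Cauchy–Schwarz inequality give
$$
k\,(\mathbb E\sqrt{w_1z_1})^2\le\Big(\mathbb E\Big[\big(\textstyle\sum_iw_iz_i\big)^{1/2}\Big]\Big)^2\le\mathbb E\Big[\sum_iW_iz_i\Big]\cdot k\,\mathbb Ew_1.\qquad\square
$$

**Lemma A.4.** *Let $f\equiv1$ and $0<h\le1$. Consider an estimate $\sum_iW_i(x)Y_i$ whose weights depend only on the features. Suppose that for each $x$ there is an event $\mathcal E_x$ with the following two properties.*

* *On $\mathcal E_x$, the weights form a probability vector supported on points in $B(x,C_0h)$.*
* $\mathbb E\big[\mathbf 1_{\mathcal E_x}\sum_iW_i(x)\operatorname{dist}(x,X_i)^\alpha\big]\ge c_0h^\alpha$.

*Then, for some $\eta$ satisfying the smoothness condition and noiseless labels, the mean squared error is at least $cA^2h^{2\alpha}$, where $c=c(c_0,C_0,\alpha,d,\kappa)$.*

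*Proof.* Let $Z$ be a maximal subset of $\Omega$ with pairwise distances at least $\ell:=2(C_0+1)h$. Put $\eta:=A\operatorname{dist}(\cdot,Z)^\alpha$, and fix $\tau\in(0,1]$ with $2\tau^\alpha\le c_0/2$.

Let $z\in Z$ and $x\in B(z,\tau h)$. Every $y\in B(x,C_0h)$ has $z$ as a nearest point of $Z$. By subadditivity of $t\mapsto t^\alpha$,
$$
\eta(y)-\eta(x)\ge A\big(\operatorname{dist}(x,y)^\alpha-2(\tau h)^\alpha\big).
$$
So the expected absolute error at $x$ is at least $Ac_0h^\alpha/2$. The balls $B(z,\tau h)$ are disjoint, and maximality gives $|Z|\ge1/(\kappa\ell^d)$. Their union therefore has measure at least $\kappa^{-2}(\tau h/\ell)^d$, which is a constant. Jensen's inequality completes the proof. $\square$

*The designs.* Fix $x_0\in\Omega$, and put $\rho_0:=(2\kappa)^{-1/d}$ and $B_0:=B(x_0,\rho_0)$. Then $\nu(B_0)\le1/2$. A nonnegative function on $B_0$ with integral at most one extends to a density that is constant, and at most $2$, outside $B_0$. We specify densities on $B_0$ only. Every density bounded by $2$ satisfies the moment condition.

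For $\ell\le\rho_0/4$, let $Z_\ell$ be a maximal subset of $B(x_0,\rho_0/4)$ with pairwise distances at least $\ell$. Comparing $\nu$-measures gives
$$
|Z_\ell|\ge c\,\ell^{-d},\qquad|Z_\ell\cap B(x,t)|\le C(t/\ell)^d\quad(t\ge\ell/2), \tag{4}
$$
with constants depending only on $d$ and $\kappa$.

*Proof of Theorem 3.2.*

**Step 1: the bias term.** Suppose that $\mathbb P(S_i\le v\mid x,P)\le Cv$ for all $v$. Then the conditional mean of $\psi(S_i)$ is at most $CI$, and $S_i\ge1/(2C)$ with conditional probability at least $1/2$. Since $\psi\ge1$, Lemma A.3(b) gives
$$
\mathbb E\Big[\sum_iW_ir_i^\alpha\,\Big|\,x,P\Big]\ge c\,r^\alpha. \tag{5}
$$

First take $f\equiv1$. Then $P/\kappa\le r^d\le\kappa P$, and (2) gives
$$
\kappa^{-2}v\le\mathbb P(S_i\le v\mid x,P)\le\kappa^2v. \tag{6}
$$
Let $h=(k/n)^{1/d}$ and $\mathcal E_x=\{r\le(8\kappa)^{1/d}h\}$. By (3) and (5), Lemma A.4 applies. Hence $\mathcal R(n,k)\ge c(k/n)^{2\alpha/d}$.

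Next take $f=k/(8n)$ on $B_0$, with $\eta=A\operatorname{dist}(\cdot,x_0)^\alpha$ and noiseless labels. Let $x\in B(x_0,\tau)$ with $\tau\le\rho_0/2$. On $\mathcal E$ we have $\mu(B_0)<P$, so $\rho_0/2\le r\le1$. For $v\le(\rho_0/2)^d$, the probability in (2) is at most $\kappa v$. For larger $v$ it is trivially at most $(2/\rho_0)^dv$. So (5) holds on $\mathcal E$.

The error at $x$ is at least $A(\sum_iW_ir_i^\alpha-2\tau^\alpha)$. For a small constant $\tau$, its mean is therefore at least $cA$. Since $\mu(B(x_0,\tau))\ge ck/n$, we get $\mathcal R(n,k)\ge ck/n$. The two designs together give
$$
\mathcal R(n,k)\ge c(k/n)^q. \tag{7}
$$

**Step 2: a clustered density.** It remains to prove that $\mathcal R(n,k)\ge c\,G_k(u)/(k\omega(u))$ for each $u\ge1$, with $c$ independent of $u$. Put
$$
s:=s_k(u),\quad b:=\frac{c_1}{\omega(u)},\quad h:=\Big(\frac k{nb}\Big)^{1/d},\quad\ell:=c_2h(us)^{1/d},\quad\rho:=\frac{\ell}{8u^{1/d}}=\frac{c_2hs^{1/d}}8,
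$$
where $c_1:=\min\{1,M-\Psi(2)\}/(4\kappa^2)$. The constant $c_2\le1$ and a further constant $h_0\le\rho_0/4$ will be fixed in Step 3. Both depend only on $d$ and $\kappa$.

If $h>h_0$, then (1) gives $G_k(u)/(k\omega(u))\le b/c_1\le Ck/n$, and (7) suffices. Assume from now on that $h\le h_0$. Since $us\le1$, we have $\ell\le c_2h\le\rho_0/4$. Define
$$
H:=\bigcup_{z\in Z_\ell}B(z,\rho),\qquad f:=b+bu\mathbf 1_H\quad\text{on }B_0 .
$$
The balls $B(z,\ell/8)$ are disjoint, so $\nu(H)\le\kappa^2/u$. Hence $\int_{B_0}f\,d\nu\le2\kappa^2b\le1$.

By the definition of $\omega$, some $F$ satisfies both $\Psi(F)\le2\omega(u)$ and $F\ge u/(2\omega(u))$. On $H$ we have $f\le2bu\le F$, and off $H$ we have $f\le2$. Therefore
$$
\mathbb E\,\Psi(f(X))\le\Psi(2)+2\kappa^2b\cdot2\omega(u)\le M .
$$
Let the labels be $\pm\sigma$ with equal probability, independently of the features. The resulting distribution belongs to $\mathcal P$, and the mean squared error equals $\sigma^2\,\mathbb E\sum_iW_i^2$.

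**Step 3: the weights inside a cluster.** Let $H':=\bigcup_{z\in Z_\ell}B(z,\rho/2)$. By (4), $\mu(H')\ge cb$. We claim that for $x\in H'$ and $0<t\le\rho_0/2$,
$$
C_1^{-1}\le\frac{\mu(B(x,t))}{b\,\big(t^d+u\min\{t,\rho\}^d\big)}\le C_1,\qquad C_1=C_1(d,\kappa). \tag{8}
$$
The ball $B(x,t)$ lies in $B_0$, so the constant part of $f$ contributes a mass of order $bt^d$. The cluster containing $x$ includes $B(x,\rho/2)$, so it adds a mass of order $bu\min\{t,\rho\}^d$. Another cluster meets $B(x,t)$ only if $t\ge\ell/2$ and its center lies in $B(x,2t)$. By (4), there are at most $C(t/\ell)^d$ such clusters. Each adds at most $\kappa bu\rho^d\le\kappa b\ell^d$. This proves (8).

Set $c_2:=(9C_1)^{-1/d}$ and $h_0:=(8C_1)^{-1/d}\rho_0/4$. On $\mathcal E$ we have $bh^d/4\le P\le8bh^d$. By (8),
$$
\mu(B(x,c_2h))\le\tfrac29\,bh^d<P,\qquad\mu\big(B(x,(8C_1)^{1/d}h)\big)\ge8bh^d\ge P .
$$
Thus $r\asymp h$ and $r\le\rho_0/4$. Insert (8) into (2), and use $\rho^d\asymp sh^d$ and $v+u\min\{v,s\}\le2$. This gives
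$$
\mathbb P(S_i\le v\mid x,P)\asymp v+u\min\{v,s\},\qquad0<v\le1,
$$
with constants depending only on $d$ and $\kappa$. Monotone comparison now yields
$$
\mathbb E[\psi_k(S_i)\mid x,P]\le C\Big(I+u\int_0^s\psi_k\Big)=C(I+1),
$$
$$
\mathbb E[\psi_k(S_i)^2\mid x,P]\ge c\,u\int_0^s\psi_k^2=c\,G_k(u).
$$
By Lemma A.3(a), $\mathbb E[\sum_iW_i^2\mid x,P]\ge c\,G_k(u)/k$ whenever $x\in H'$ and $\mathcal E$ holds. This has probability at least $\mu(H')/2\ge c/\omega(u)$, which completes the proof. $\square$

### A.4 Proof of Corollary 3.3

Write $G=G_\infty$. Splitting the integral that defines $G_k$ at a level $L>0$ gives
$$
G_k(u)\le L+u\int_{\{\psi>L\}}\psi^2\qquad(1\le k\le\infty). \tag{9}
$$

*The criterion.* Take $L=\psi(s_\infty(u))$ in (9). By (1), $G_k\le2G$, so $\Gamma(k)\le2\Gamma(\infty)$. Sufficiency follows from Theorem 3.1.

Conversely, suppose that $k_n$ attains the optimal rate. The first term in Theorem 3.2 forces $k_n\le Cn^{2\alpha/(2\alpha+d)}$, and the second then forces $\Gamma(k_n)\le C$. Since $\Gamma(k)\ge1/\omega(1)$, we also have $k_n\to\infty$. Now $s_k(u)\ge s_\infty(u)$, so
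$$
u\int_0^{s_\infty(u)}\psi_{k_n}^2\le G_{k_n}(u)\le C\omega(u).
$$
Monotone convergence gives $G\le C\omega$.

*Bounded densities.* We have $G(u)\le u\int_0^1\psi^2$. Moreover, $G(1)$ is finite only if $\psi\in L^2$. The substitution $s=t^d$ gives the stated condition.

*The $L^p$ class.* Put $\theta=1-1/p$ and $a=\theta/(1+\theta)=(p-1)/(2p-1)$, so that $a<1/2$. If $\psi(s)\le Cs^{-a}$, then $\int_{\{\psi>L\}}\psi^2\le CL^{2-1/a}=CL^{1-1/\theta}$. Taking $L=u^\theta$ in (9) gives $G(u)\le Cu^\theta$.

Conversely, suppose $G(u)\le Cu^\theta$. For $s\le s_\infty(1)$, put $u=1/\int_0^s\psi$, so that $s=s_\infty(u)$. The Cauchy–Schwarz inequality gives $1/(us)\le G(u)\le Cu^\theta$. Hence $u\ge cs^{-1/(1+\theta)}$, and $\psi(s)\le1/(us)\le Cs^{-a}$.

*The entropy class.* If $\psi(s)\le C\log(e/s)$, take $L=C\log(eu^2)$ in (9). Then $\{\psi>L\}\subset(0,u^{-2})$, so the second term is bounded. Conversely, suppose $G(u)\le C\log(eu)$. With $s$ and $u$ related as above, we have $u\le1/s$, and (1) gives $\psi(s)\le G(u)\le C\log(e/s)$.

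*Unbounded $\Psi$.* Here $\omega(u)\ge\min\{\Psi(\sqrt u),\sqrt u\}\to\infty$. Choose $1\le u_1\le u_2\le\cdots$ such that $\omega(u)>j$ for $u>u_j$. Put
$$
v_j:=\frac{2^{-j}}{(j+1)^2u_j},\qquad\psi:=1+\sum_{j\ge1}\mathbf 1_{(0,v_j]} .
$$
This weight function is singular, and $\int_{\{\psi>j\}}\psi^2\le\sum_{i\ge j}(i+1)^2v_i\le1/u_j$. For $j=\lceil\omega(u)\rceil$ we have $u\le u_j$. So (9) gives $G(u)\le j+1\le3\omega(u)$.

*Bounded $\Psi$.* Here $\omega\le\sup\Psi$. If $\phi$ is singular, then $G_k(u)=k$ for all large $u$. Thus $\Gamma(k)\ge k/\sup\Psi$, and Theorem 3.2 applies. $\square$

### A.5 Proof of Corollary 3.4

Put $a=\delta/d$, $\gamma=1/a-1$ and $\theta=1-1/p$. Then $\psi(s)=s^{-a}$ and $\omega(u)\asymp u^\theta$. The function $\psi_k$ equals $k$ on $(0,k^{-1/a}]$, and its integral over that interval is $k^{-\gamma}$. So $G_k(u)=k$ for $u\ge k^\gamma$.

For $1\le u\le k^\gamma$, we have $s_k(u)\ge k^{-1/a}$ and $s_k(u)\asymp u^{-1/(1-a)}$. Therefore
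$$
G_k(u)=u\Big(k^{1-\gamma}+\int_{k^{-1/a}}^{s_k(u)}v^{-2a}\,dv\Big)\asymp
\begin{cases}u^{1/\gamma},&\gamma>1,\\ u\log(ek/u),&\gamma=1,\\ u\,k^{1-\gamma},&\gamma<1.\end{cases}
$$
Maximizing $G_k(u)/u^\theta$ gives $\Gamma(k)\asymp\max\{1,k^{1-\gamma\theta}\}$, except that $\Gamma(k)\asymp\log(ek)$ when $\gamma=\theta=1$. Apply Theorems 3.1 and 3.2, and balance the two terms.

For $\delta\ge d$, take $f\equiv1$ and labels $\pm\sigma$. Inequality (6) does not use integrability. Rescale the weights to
$$
w_i=S_i^{-1}/\log(ek)\quad(a=1),\qquad w_i=k^{1-a}S_i^{-a}\quad(a>1).
$$
By (6) and monotone comparison, conditionally on $x$ and $P$, we have $\mathbb E\min\{w_1,k\}\le C$ and $\mathbb P(w_1\ge k)\ge c/(k\log(ek))$. Lemma A.3(a) gives $\mathbb E\sum_iW_i^2\ge c/\log(ek)$. $\square$

### A.6 Proof of Corollary 3.5

We use the hold-out bound of [14, Theorem 7.1]. Suppose that the labels and $N$ candidate predictors are bounded by $L$, and that one candidate is selected by least squares on $m$ independent examples. Then its mean squared error is at most twice that of the best candidate, plus $CL^2(1+\log N)/m$.

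As candidates, take the unweighted nearest neighbor rules built on half of the sample. Select one of them, $g$, on the other half. By Theorem 3.1 with $\phi\equiv1$, the predictor $g$ attains the optimal rate.

Let $\hat k(x)$ be the smallest minimizer of $|\hat\eta_k(x)-g(x)|$ over $1\le k<n$, where $\hat\eta_k$ uses the whole sample. Every $\hat\eta_k$ interpolates, so the selected rule does too. For every $k$,
$$
|\hat\eta_{\hat k(x)}(x)-\eta(x)|\le|\hat\eta_k(x)-\eta(x)|+2|g(x)-\eta(x)| .
$$
Take $k\asymp n^{2\alpha/(2\alpha+d)}$ and apply Corollary 3.3. $\square$

### A.7 Proof of Theorem 4.1

Suppose that the worst-case risk is $O(n^{-2\alpha/(2\alpha+d)})$ along a subsequence. We work along it and write $h=h_n$.

**Step 1: $nh^d\to\infty$.** Take $f\equiv1$ and $Y\equiv1$. The risk is at least the probability that $B(X,h)$ contains no training point. This probability is at least $(1-\kappa h^d)^n$, which must therefore tend to zero.

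**Step 2: $h\le Cn^{-1/(2\alpha+d)}$.** Take $f\equiv1$, and fix $t_0\in(0,1]$ with $K(t_0)>0$. The set $D_x$ of points that receive positive weight at $x$ lies between $B(x,t_0h)$ and $B(x,h)$. Let $\mathcal E_x$ be the event that it contains a training point. By Step 1, $\mathbb P(\mathcal E_x)\ge1/2$ for large $n$.

Given their number, the points in $D_x$ are iid. For one of them, $t=\operatorname{dist}(x,X_i)/h$ satisfies $\mathbb P(t^d\le v)\le Cv$ and $\mathbb P(t\le t_0)\ge c$. Hence $\mathbb EK(t)\le C$ and $\mathbb E\sqrt{K(t)t^\alpha}\ge c$. By Lemmas A.3(b) and A.4, the worst-case risk is at least $ch^{2\alpha}$, which proves the claim.

**Step 3: sparse clusters.** Fix $T\ge1$, and put $\ell=hT^{-1/d}$ and $\rho=n^{-1/d}$. By Step 1, $\rho/\ell\to0$. On $B_0$, let $f=\mathbf 1_H$ with $H=\bigcup_{z\in Z_\ell}B(z,\rho)$. Let the labels be independent fair signs times $\sigma$. By (4), $\mu(H)\ge cT/(nh^d)$. Here and below, the constants do not depend on $T$.

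Let $x\in B(z,\rho)$ with $z\in Z_\ell$, and let $n$ be large. This ball has mass between $1/(\kappa n)$ and $\kappa/n$. So with probability at least $c$ it contains exactly one training point. The unnormalized weight of that point is at least $K(2\rho/h)$, which tends to infinity.

Every other training point within distance $h$ of $x$ lies in one of at most $CT$ other clusters, at distance at least $\ell/2$ from $x$. By Markov's inequality, with conditional probability at least $1/2$ these points have total weight at most $CT\,K(T^{-1/d}/2)$. This bound does not depend on $n$.

For large $n$, a single label therefore has normalized weight at least $1/2$, with probability at least $c$. By Step 2, the risk is at least
$$
c\,\sigma^2\,\frac T{nh^d}\ \ge\ c\,T\,n^{-2\alpha/(2\alpha+d)} .
$$
Since $T$ is arbitrary, this is a contradiction. $\square$

### A.8 Proof of Proposition 5.1

The measure $\nu$ is doubling. By the Lebesgue differentiation theorem [16, Theorem 1.8], $\mu(B(x,t))/\nu(B(x,t))\to f(x)\in(0,\infty)$ as $t\to0$, for $\mu$-almost every $x$. Fix such an $x$. Then $\mu(B(x,t))\asymp t^d$ for $0<t\le1$, with constants depending on $x$.

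The probabilities of the events $\operatorname{dist}(x,X_i)^d<1/(i\log^2i)$, $i\ge2$, are summable, and all these distances are almost surely positive. So, almost surely, $r_1^d\ge1/(n\log^2n)$ for all large $n$.

A ball of mass at least $2k_n/n$ contains at most $k_n$ points with probability at most $e^{-k_n/4}$, by the Chernoff bound. This is summable as well. So, almost surely, $r_{k_n+1}^d\le Ck_n/n$ for all large $n$.

It follows that, for some $\varepsilon'>0$, almost surely for all large $n$,
$$
\sum_iW_i^2\le\max_iW_i\le\frac{(r_{k_n+1}/r_1)^\delta}{k_n}\le\frac{C(k_n\log^2n)^{\delta/d}}{k_n}\le n^{-\varepsilon'} .
$$
Condition on the whole feature sequence. By Hoeffding's inequality, the weighted sum of the label errors exceeds $\tau>0$ in absolute value with probability at most $2\exp(-c\tau^2n^{\varepsilon'})$. By the Borel–Cantelli lemma, this sum tends to zero almost surely. The remaining error tends to zero because $r_{k_n+1}\to0$ and $\eta$ is continuous. $\square$
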